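\documentclass[aps,prl,onecolumn,showpacs]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\oF}{\overline F}
\newcommand{\oG}{\overline G}
\newcommand{\oP}{\overline\Phi}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\lab}[1]{\medskip\noindent\textbf{#1}}
\begin{document}

\title{Sharp thresholds for recovering the law of identically distributed terms\\ from the tail of their sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find how accurately the right tail of a sum of a {\it finite} number $N\ge2$ of independent, identically distributed terms must be known in order to determine the law of the terms. The reference law is unbounded above and has a right tail lighter than every exponential. The competing law is arbitrary. The discrepancy between the tails of the two sums is measured by an order $\kappa$, defined so that the tail of a sum of $k$ terms has order $k$. Distinct laws always give $\kappa\ge N-2$. Only finitely many laws stay below any fixed order smaller than $N(N-1)/(N+1)$, and infinitely many give $\kappa\le N-1$. None of the three constants can be improved. If the Cram\'er function obeys $\int^\infty I(x)x^{-3}dx=\infty$, as it does for Gaussian and lighter tails, the discrepancy is bounded by a multiple of the tail of $N-1$ terms shifted by $a$ {\it if and only if} the two laws coincide above $a$. In particular, the terms are standard Gaussian if and only if the tail of their sum is the corresponding Gaussian tail up to a relative error $O(\exp[-x^2/(2N(N-1))-Cx])$ for every $C$. The integral test is also necessary for Gaussian scale mixtures with regular tails. For the densities proportional to $\exp(-|x|^\alpha/\alpha)$, $\alpha>1$, the threshold order is computed exactly. It is smaller than $N-1$ precisely when $\alpha<2$.
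\end{abstract}
\pacs{02.50.Cw, 05.40.-a, 02.30.Fn}
\maketitle

The central limit theorem \cite{GK} describes the body of the distribution of a sum
\begin{equation}\label{sum}
\xi_1+\xi_2+\dots+\xi_N
\end{equation}
of independent, identically distributed terms, and in the body the law of the terms is largely forgotten. The far tail at a fixed $N$ does keep a memory of this law, and it is natural to ask how much. Tribelsky \cite{Tr} argued that a finite sum can have a Gaussian tail only when its terms are Gaussian, and that otherwise the departure from the Gaussian law sets in at values of the sum of order $N$.

Whether such a statement holds depends on how closely the tails are required to agree. Exact agreement on a half-line is well understood. Answering a question of Kolmogorov, Rossberg \cite{Ro} proved that an infinitely divisible law which is Gaussian on a half-line is Gaussian everywhere. Ibragimov \cite{Ib} extended this to other infinitely divisible laws, and Riedel \cite{Ri} showed that in Rossberg's theorem asymptotic equivalence of the tails is enough. For finite sums, Titov \cite{Ti} proved that an exactly Gaussian tail forces Gaussian terms, and Ulanovskii \cite{Ul} allowed positive weights. Ostrovskii \cite{Os} showed that for $N\ge3$ the exact tail of the sum determines every law whose tail is nonvanishing and lighter than all exponentials; see also \cite{GOU}. For $N=2$ this fails, but Blank \cite{Bl} proved that at most two such laws share a tail. On the other hand, asymptotic equivalence is {\it not} enough for finite sums, even in the Gaussian case, as the first example below shows. I know of no earlier result that locates the border between these two situations.

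That border is found here. Roughly speaking, for the laws just mentioned the tail of $N$ terms has to be known with an error smaller than the tail of $\kappa$ terms, where the critical $\kappa$ always lies between $N-2$ and $N-1$. Both ends are attained. For probability laws the theorems of Titov, Ostrovskii and Blank are the case of zero error.

Throughout, $N\ge2$ is fixed, $G$ is a reference distribution function and $F$ is an {\it arbitrary} one. The probability that a sum of $k$ independent terms with law $G$ exceeds $x$ is denoted by $\oG_k(x)$, with $\oG=\oG_1$, and likewise for $F$. The object of study is the discrepancy
\[
\Delta(x)=\oF_N(x)-\oG_N(x).
\]
We write $z=s+it$, and $C$ denotes constants that may change from line to line. Put
\[
g(z)=\int e^{zx}dG(x),\quad f(z)=\int e^{zx}dF(x),\quad K(s)=\ln g(s),\quad I(x)=\sup_{s\ge0}\,[sx-K(s)].
\]
Thus $I$ is the Cram\'er function of $G$. Call $G$ {\it superexponential} if $g(s)<\infty$ for all $s>0$ and $\oG(x)>0$ for all $x$. Then $K$ is convex and $K(s)/s\to\infty$. No density, symmetry or condition on the left tail is assumed.

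Two simple examples show what can be expected. In the first, $G$ is superexponential and $F$ is obtained by rearranging its mass below a level $a$, so that $F=G$ on $[a,\infty)$. In the identity
\[
F^{*N}-G^{*N}=(F-G)*\sum_{j=0}^{N-1}F^{*j}*G^{*(N-1-j)}
\]
the first factor is a signed measure on $(-\infty,a]$. Since $\oF\le\oG/\oG(a)$ everywhere, replacing the terms one at a time shows that the tail of the second factor is at most $C\oG_{N-1}$. Hence
\begin{equation}\label{shift}
\Delta(x)=O\big(\oG_{N-1}(x-a)\big),\qquad x\to\infty .
\end{equation}
For Gaussian $G$ this gives $\oF_N/\oG_N\to1$, although $F$ need not be Gaussian.

In the second example $G$ has a density comparable to $x^{-m}$, $m>1$, at large $x$. The density $p_N$ of the sum then has the same property. Let $u=p_N$ on $(R,\infty)$ and $u=0$ elsewhere, and put $b=1-\int u$. For large $R$ we have $b>1/2$ and $u*u\le C(1-b)u\le bu$. In the series
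\[
F=b^{1/N}\sum_{j\ge0}\binom{1/N}{j}(u/b)^{*j}
\]
the terms with $j\ge1$ alternate in sign, beginning with a positive one, and decrease pointwise in modulus. So the series defines a probability law. Its $N$th convolution power is $b\delta_0+u$, and $\Delta(x)=0$ for $x\ge R$. Thus a power tail of the sum does not determine the terms even when it is known exactly. The same can happen for an exponential tail \cite{Lap}. From now on $G$ is superexponential.

To measure the discrepancy, define its {\it order} $\kappa(F,G)$ and the {\it threshold} $\kappa_N(G)$ by
\begin{equation}\label{order}
W(s)=\int_{-\infty}^\infty e^{sx}|\Delta(x)|dx,\qquad
\kappa(F,G)=\limsup_{s\to\infty}\frac{\ln W(s)}{K(s)},\qquad
\kappa_N(G)=\inf_{F\ne G}\kappa(F,G).
\end{equation}
The meaning of the order comes from the identity
\begin{equation}\label{parts}
z\int_{-\infty}^\infty e^{zx}\,\oG_k(x)dx=g(z)^k,\qquad s>0 .
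\end{equation}
It shows that the tail of $k$ terms, shifted by any constant, has order exactly $k$. For any real $\kappa>0$, the pointwise bound $\Delta(x)=O(x^{-2}e^{-\kappa I(x/\kappa)})$ implies $\kappa(F,G)\le\kappa$.

If $W(s)$ is finite at large $s$, Eq.~(\ref{parts}) and its analogue for $F$ show that $f(s)$ is finite for all $s\ge0$ and that
\begin{equation}\label{basic}
|f(z)^N-g(z)^N|\le|z|W(s),\qquad |f(s)-g(s)|\le sW(s)\,g(s)^{1-N}.
\end{equation}
The second inequality follows from the first because $f(s)$ and $g(s)$ are positive. In particular, if $\kappa(F,G)<\kappa<N$ and $c=N-1-\kappa$, then for all large $s$ and all $t$
\begin{equation}\label{three}
|f(z)^N-g(z)^N|\le|z|e^{\kappa K(s)},\qquad |f(s)-g(s)|\le e^{-cK(s)},\qquad |f(z)|\le2e^{K(s)} .
\end{equation}

The question is now how small $f-g$ can be on the real axis. Both general theorems below follow from one transform. Let $h$ be analytic in the quadrant $s,t>0$, continuous on its closure and real on the real axis. Suppose that
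\begin{equation}\label{hyp}
|h(z)|\le \frac{Ce^{L(s)}}{|1+z|^2},\qquad |h(s)|\le\frac{C}{(1+s)^2},
\end{equation}
where $L$ is continuous and bounded below. For $\zeta=x+iy$ with $x\ge0$, $y\le0$, put
\begin{equation}\label{A}
A(\zeta)=\int_\sigma^{\sigma+i\infty}h(z)e^{-z\zeta}dz-\int_\sigma^{\infty}h(s)e^{-s\zeta}ds .
\end{equation}
Here $|e^{-z\zeta}|\le e^{-sx}$. By Cauchy's theorem in a vertical half-strip, $A$ does not depend on $\sigma\ge0$. It is bounded and continuous in the closed fourth quadrant and analytic inside, and the freedom in $\sigma$ gives
\begin{equation}\label{Abound}
|A(\zeta)|\le C\inf_{\sigma\ge0}e^{L(\sigma)-\sigma x}.
\end{equation}
We combine this with the classical {\it theorem on the logarithmic integral} \cite{Ko}: if $P$ is bounded and analytic in the upper or lower half-plane, is continuous up to the real axis, and $\int_1^\infty x^{-2}\ln|P(x)|dx=-\infty$, then $P\equiv0$. Squaring the variable gives the same statement for the fourth quadrant, with $x^{-3}$ in place of $x^{-2}$.

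The first theorem says that for Gaussian and lighter tails, and slightly beyond, the first example is the only way to achieve Eq.~(\ref{shift}). Its analytic core is a one-sided relative of Hardy's uncertainty principle \cite{Ha}.

\lab{Theorem 1.} {\it Let $G$ be superexponential and let
\begin{equation}\label{test}
\int_1^\infty\frac{I(x)}{x^3}\,dx=\infty .
\end{equation}
For every law $F$ and every real $a$, Eq.~(\ref{shift}) holds if and only if $F=G$ on $[a,\infty)$. Moreover, $\kappa_N(G)=N-1$.}

\medskip\noindent{\it Proof.} One implication is the first example. Conversely, Eq.~(\ref{shift}) gives $|\Delta(x)|\le C\oG_{N-1}(x-a)$ for all real $x$, since the right side is positive and nonincreasing. Equations~(\ref{parts}) and (\ref{basic}) then yield
\begin{equation}\label{eas}
|f(s)-g(s)|\le Ce^{as},\qquad s\ge0 .
\end{equation}
The function $h(z)=[f(z)-g(z)]e^{-az}(1+z)^{-2}$ satisfies Eq.~(\ref{hyp}) with $L(s)=K(s)-as\ge\ln\oG(a)$. By Eq.~(\ref{Abound}), $|A(x)|\le Ce^{-I(x+a)}$ for $x\ge0$. Hence Eq.~(\ref{test}) forces $A\equiv0$.

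Now $h(z)=\int e^{zx}k(x)dx$, where $k$ is the convolution of the signed measure $d(F-G)(x+a)$ with the kernel $|x|e^x1_{x<0}$. The function $k$ is real, continuous and integrable. Fourier inversion and Eq.~(\ref{A}) at $\sigma=0$ give
\[
\pi k(x)=\re\int_0^\infty h(it)e^{-itx}dt=\im A(x)=0,\qquad x\ge0 .
\]
Applying $(1-d/dx)^2$ removes the kernel. So $d(F-G)$ vanishes on $(a,\infty)$, that is, $F=G$ on $[a,\infty)$.

Finally, if $\kappa(F,G)<N-1$, then Eq.~(\ref{three}) holds with some $c>0$. This gives Eq.~(\ref{eas}) for every $a$, so $F=G$. Thus $\kappa_N(G)\ge N-1$, and the first example gives the opposite inequality. $\square$

\medskip
Condition (\ref{test}) is easy to check. Suppose that at large $x$ we have $\oG(x)\le e^{-Q(x)}$ with $Q(x)/x$ positive and nondecreasing. At $s=Q(x)/(2x)$, Eq.~(\ref{parts}) gives $g(s)\le e^{sx}+s\int_x^\infty e^{-sy}dy\le2e^{sx}$. Therefore
\begin{equation}\label{IQ}
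I(2x)\ge Q(x)/2-\ln2 .
\end{equation}
So Theorem 1 applies whenever $0<\oG(x)\le\exp(-cx^2/\ln x)$ at large $x$, for some $c>0$.

For heavier tails an oscillating perturbation can hide better than a rearrangement below a fixed level. The next theorem shows that the gain never exceeds one further term.

\lab{Theorem 2.} {\it Let $G$ be any superexponential law.

(i) $N-2\le\kappa_N(G)\le N-1$, and infinitely many laws $F$ have $\kappa(F,G)\le N-1$.

(ii) If $N-2\le\kappa<N(N-1)/(N+1)$, the number of laws $F$ with $\kappa(F,G)\le\kappa$, including $G$ itself, is at most}
\begin{equation}\label{count}
\frac{2N(N-1-\kappa)}{N(N-1)-(N+1)\kappa}\,.
\end{equation}

We need a half-plane form of Beurling's theorem \cite{Be} that an entire function cannot decay along a ray like a power below $-1$ of its maximum modulus. The transform (\ref{A}) gives a short proof.

\lab{Lemma.} {\it Let $h$ be analytic for $s\ge s_0$ and real on the real axis. Suppose that $|h(z)|\le C|z|^le^{bK(s)}$ and $|h(s)|\le Ce^{-cK(s)}$ there, with $l\ge0$ and $0<b<c$. Then $h\equiv0$.}

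\medskip\noindent{\it Proof.} Increase $s_0$ so that $s_0\ge1$ and $K$ increases beyond $s_0$. Replace $h(z)$ by $h(z+s_0)(z+s_0)^{-l-2}$, and put
\[
K_0(s)=K(s+s_0)-K(s_0),\qquad J(x)=\sup_{s\ge0}\,[sx-K_0(s)] .
\]
The function $J$ is finite and convex, $J(0)=0$, and $J(x)/x$ is nondecreasing and tends to infinity. Equation~(\ref{hyp}) holds with $L=bK_0$, so
\[
|A(x+iy)|\le Ce^{-bJ(x/b)},\qquad x\ge0,\ y\le0 .
\]
Since $|h(s)|\le Ce^{-cK_0(s)}(1+s)^{-2}$, the function $E(\zeta)=\int_0^\infty h(s)e^{-s\zeta}ds$ is entire. Equation~(\ref{A}) at $\sigma=0$ therefore extends $A$ to the closed lower half-plane. The first integral there stays bounded, and
\[
|A(-x+iy)|\le Ce^{cJ(x/c)},\qquad x\ge0,\ y\le0 .
\]
As $cJ(x/c)\le bJ(x/b)$, the analytic function $P(\zeta)=A(\zeta)\overline{A(-\bar\zeta)}$ is bounded in the lower half-plane. Changing variables in the two terms gives
\[
\int_1^R\frac{\ln|P(x)|}{x^2}dx\le C-\int_{R/c}^{R/b}\frac{J(x)}{x^2}dx\le C-\frac{J(R/c)}{R/c}\,\ln\frac cb\ \longrightarrow\ -\infty .
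\]
Hence $P\equiv0$, and so $A\equiv0$. Then $E$ equals the first integral in Eq.~(\ref{A}) and is bounded in the lower half-plane. Being real on the real axis, $E$ is bounded everywhere. It is therefore constant, and it tends to zero as $\zeta\to+\infty$. Uniqueness of the Laplace transform gives $h\equiv0$. $\square$

\medskip\noindent{\it Proof of Theorem 2.} The upper bound in (i) and the infinite family come from the first example, with any $a$ such that $G(a)>0$. If $\kappa(F,G)<N-2$, then Eq.~(\ref{three}) holds with some $c>1$. The Lemma, applied to $h=f-g$ with $b=1$, gives $F=G$.

The proof of (ii) counts pairs, as in Plotkin's bound for codes \cite{Pl}. Let $F_1,\dots,F_m$ be distinct laws of order at most $\kappa$, with transforms $f_1,\dots,f_m$. The expression (\ref{count}) is continuous in $\kappa$ and is at least $N$. So we may assume that $m>N$ and, after increasing $\kappa$ slightly, that Eq.~(\ref{three}) holds for every $f_i$. Put
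\[
h=\prod_{i<j}(f_i-f_j),\qquad n=\frac{m(m-1)}2,\qquad \lambda=\frac{m-N}{N(m-1)} .
\]
Then $h\not\equiv0$ and $|h(s)|\le Ce^{-ncK(s)}$.

Fix $z$ with large real part and $h(z)\ne0$. Let $M=\max_i|f_i(z)|$ be attained, say, at $i=1$. For $|u|\le1$ the distance from $u$ to the nearest $N$th root of unity is at most $C|u^N-1|$. Take $u=f_i(z)/f_1(z)$. By Eq.~(\ref{three}), each $f_i(z)$ lies within $C|z|e^{\kappa K(s)}M^{1-N}$ of $\omega f_1(z)$ for some $N$th root of unity $\omega$. This divides the $m$ values into $N$ classes. By the Cauchy--Schwarz inequality, at least $(m^2/N-m)/2=\lambda n$ pairs lie within a class. Such a pair contributes to $|h(z)|$ a factor at most $C|z|e^{\kappa K(s)}M^{1-N}$, and every pair contributes at most $2M$. Therefore
\[
|h(z)|^{1/n}\le C\big(|z|e^{\kappa K(s)}\big)^{\lambda}M^{1-N\lambda}\le C|z|\,e^{(\kappa\lambda+1-N\lambda)K(s)} .
\]
In the last step we used $1-N\lambda>0$ and $M\le2e^{K(s)}$. The Lemma now requires $c\le\kappa\lambda+1-N\lambda=1-\lambda(1+c)$. Substituting $\lambda$ turns this into $m[(N+1)c-(N-1)]\le2Nc$, which is the bound (\ref{count}). $\square$

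\medskip
For a superexponential reference law, the general results amount to the following.
\begin{itemize}
\item A tail known up to an error of order less than $N-2$ determines the whole law of the terms.
\item An error of fixed order less than $N(N-1)/(N+1)$ leaves finitely many candidates, and the bound on their number does not depend on the law.
\item An error of order $N-1$ always leaves infinitely many candidates.
\item Under condition (\ref{test}), an error $O(\oG_{N-1}(x-a))$ reveals the law above the level $a$ and leaves the mass below $a$ completely free.
\end{itemize}
Exact coincidence on a half-line gives $\kappa(F,G)\le0$. So the first item contains Ostrovskii's theorem for probability laws, and Eq.~(\ref{count}) at $N=2$, $\kappa=0$ gives Blank's bound of two.

We now turn to particular laws. They show that all three constants are the best possible and that condition (\ref{test}) cannot in general be weakened.

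The standard Gaussian law $G=\Phi$ satisfies Eq.~(\ref{test}), so its threshold is $N-1$. Writing out the ratio $\oG_{N-1}(x-a)/\oG_N(x)$, we obtain from Theorem 1 that, for an arbitrary law $F$,
\begin{equation}\label{gauss}
\frac{\oF_N(x)}{\oP(x/\sqrt N)}=1+O\left(\exp\left[-\frac{x^2}{2N(N-1)}+\frac{ax}{N-1}\right]\right)
\quad\Longleftrightarrow\quad F=\Phi\ \text{ on }[a,\infty).
\end{equation}
The terms are standard Gaussian if and only if the left side holds for every $a$, and no single $a$ is enough. This is the sharp form of the characterization proposed in Ref.~\cite{Tr}. The natural scale of $x$ in Eq.~(\ref{gauss}) is $N$, which is the crossover scale discussed there. The same relative error for the density of the sum implies the left side of Eq.~(\ref{gauss}) by integration. It is essential that the terms have a common law \cite{nonid}.

The next two examples live on the nonnegative integers. We regard their transforms as entire functions of $w=e^z$. If $f^N-g^N=\sum d_nw^n$ and $R=e^s$, Cauchy's estimates give
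\begin{equation}\label{lattice}
sW(s)\le\sum|d_n|R^n\le(R+1)\max_{|w|=R+1}|f^N-g^N| .
\end{equation}

First we show that {\it the value $\kappa_N(G)=N-2$ is attained for every $N$}. For $N=2$, where the failure of uniqueness is known \cite{Os,Bl}, take
\[
f=(w\cosh w+\sinh w)/e,\qquad g=(w\sinh w+\cosh w)/e .
\]
These are probability generating functions, and $f^2-g^2=(w^2-1)/e^2$. Hence $\kappa(F,G)=0$.

For $N\ge3$ we use the Airy functions \cite{Ol}. Write $\Ai=y_0-y_1$ and $\operatorname{Bi}=\sqrt3(y_0+y_1)$. The series $y_0$ and $y_1$ have positive coefficients and contain only the powers $w^{3k}$ and $w^{3k+1}$, respectively. Put $\gamma=e^{2\pi i/3}$ and $\omega=e^{2\pi i/N}$. Then $\Ai(\gamma^jw)=y_0(w)-\gamma^jy_1(w)$. As $\beta$ runs from $0$ to $1$, the point $(\omega-\beta)/(1-\beta\omega)$ moves along the upper unit semicircle from $\omega$ to $-1$. So it equals $\gamma$ for some $\beta\in[0,1)$. For this $\beta$ define
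\[
f=Z^{-1}\mathcal D(y_0+\beta y_1),\qquad g=Z^{-1}\mathcal D(\beta y_0+y_1),\qquad
\mathcal D=\Ai(1)\frac{d}{dw}-\Ai'(1).
\]
Since $\Ai(1)>0>\Ai'(1)$, both series have nonnegative coefficients. By the choice of $\beta$,
\begin{equation}\label{airy}
f-\omega^jg=Z^{-1}(1-\beta\omega^j)\,\mathcal D[\Ai(\gamma^jw)],\qquad j=0,\pm1 .
\end{equation}
The case $j=0$ shows that $f\ne g$ and that $f$ and $g$ agree at $w=1$. Hence one constant $Z$ normalizes both to probability generating functions. The growth of $\operatorname{Bi}$ gives $K(s)\sim\frac23e^{3s/2}$.

We use the standard estimate
\[
|\Ai(w)|+|\Ai'(w)|\le C(1+|w|)\exp\left(-\tfrac23\re w^{3/2}\right),\qquad|\arg w|\le\pi .
\]
One of the three points $\gamma^jw$ has argument in $[-\pi/3,\pi/3]$. At each of the other two, the real part of the $3/2$ power takes the opposite value. So the product of the three factors (\ref{airy}) is at most $C(1+|w|)^3\exp(\frac23|w|^{3/2})$. Each of the remaining $N-3$ factors of $f^N-g^N=\prod_j(f-\omega^jg)$ is at most $C(1+|w|)\exp(\frac23|w|^{3/2})$. Equation~(\ref{lattice}) gives $\kappa(F,G)\le N-2$, and equality follows from Theorem 2.

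Next, {\it the Poisson law $g=e^{w-1}$ has the threshold $N(N-1)/(N+1)$, and infinitely many laws attain it}. Put $c=(N-1)/(N+1)$ and
\[
f=e^{w-1}+\delta\,(w-1)e^{-cw}.
\]
The Taylor coefficients of $(w-1)e^{-cw}$ are $O(1/n!)$, so $f$ is a probability generating function for all small real $\delta$. The difference $f^N-g^N$ is a combination, with polynomial coefficients, of the exponentials $e^{(N-j-jc)w}$, $1\le j\le N$. The extreme rates $N-1-c$ and $-Nc$ both have modulus $N(N-1)/(N+1)$. By Eq.~(\ref{lattice}), $\kappa(F,G)\le N(N-1)/(N+1)$. So the range of $\kappa$ in Theorem 2(ii) cannot be extended.

For the lower bound we recall {\it Carlson's theorem} \cite{Le}. Let $u$ be analytic at large $|z|$ in a closed sector of opening $\pi/\rho$, with $\ln|u|\le C|z|^\rho$. If the upper limits of $|z|^{-\rho}\ln|u|$ along the two sides have a negative sum, then $u\equiv0$. Now let $F$ be any law with $\kappa(F,G)<\kappa$, where $0<\kappa<N(N-1)/(N+1)$. Regard $f-g$ on the half-strip $s>0$, $0\le t\le\pi$ as a function of $w$, and take $\rho=1$. By Eq.~(\ref{three}), the upper limit along $w>0$ is at most $\kappa-N+1$. Along $w<0$ we have $|g|\le1$, so the upper limit is at most $\kappa/N$. The sum is negative, and $F=G$.

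The passage between the Gaussian and the Poisson values is seen in the family of densities
\begin{equation}\label{family}
p(x)=c_\alpha\exp(-|x|^\alpha/\alpha),\qquad\alpha>1 .
\end{equation}

\lab{Theorem 3.} {\it Let $G$ have the density (\ref{family}). Put $\rho=\alpha/(\alpha-1)$ and $\phi(\theta)=[\max(\cos\theta,0)]^\rho$. Then
\begin{equation}\label{formula}
\kappa_N(G)=(N-1)\max_{0\le\theta\le\pi/(2\rho)}\ \frac{\cos\rho\theta}{\phi(\theta)+N^{-1}\phi(\theta+\pi/\rho)}\,.
\end{equation}
The bound $\Delta(x)=O(\exp[-\kappa^{1-\alpha}x^\alpha/\alpha])$ forces $F=G$ if $0<\kappa<\kappa_N(G)$, and it holds for infinitely many $F$ if $\kappa>\kappa_N(G)$.}

\medskip
The proof is given in the Appendix. The right side of Eq.~(\ref{formula}) equals $N-1$ for $\alpha\ge2$ and is strictly smaller for $\alpha<2$. As $\alpha$ decreases to $1$, it tends to the Poisson value $N(N-1)/(N+1)$.

The transition therefore takes place at the Gaussian exponent. On a finer scale its position is given by the integral test, as the Gaussian scale mixtures show. These are the laws of $\sqrt V\eta$, where $\eta$ is standard Gaussian and $V>0$ is independent of $\eta$.

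\lab{Theorem 4.} {\it Let $G$ be a superexponential Gaussian scale mixture with $\int_1^\infty|\ln\oG(x)|\,x^{-3}dx<\infty$. There is a law $F$ that coincides with $G$ on no half-line $[a,\infty)$ and yet satisfies $\Delta(x)=O(\oG_{N-1}(x))$.}

\medskip
This is also proved in the Appendix. Combine it with Eq.~(\ref{IQ}). For superexponential scale mixtures with $|\ln\oG(x)|/x$ eventually nondecreasing, condition (\ref{test}) is then {\it necessary and sufficient} for the equivalence in Theorem 1. For a mixture with $|\ln\oG(x)|$ comparable to $x^2/\ln^\beta x$, the equivalence holds exactly when $\beta\le1$.

To sum up, when the tail of the terms is nonvanishing and lighter than every exponential, the far tail of a finite sum contains their whole law. The accuracy needed to extract it lies between the tails of $N-1$ and of $N-2$ terms. For Gaussian and lighter tails it is that of $N-1$ terms, and each shift of this error bound uncovers one more stretch of the law. Three questions are not settled here: whether the count (\ref{count}) is optimal, whether the infimum $\kappa_N(G)$ is attained in Theorem 3 for $\alpha<2$, and what the thresholds are for sums with unequal weights.

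\appendix
\section*{Appendix}

{\it Proof of Theorem 3.} Laplace's method gives $K(s)\sim s^\rho/\rho$, and hence $I(x)\sim x^\alpha/\alpha$. It also shows that the pointwise bound in the theorem implies $\kappa(F,G)\le\kappa$. On $(0,\pi/(2\rho))$ the ratio $\phi(\theta)/\cos\rho\theta$ has the positive logarithmic derivative $\rho(\tan\rho\theta-\tan\theta)$, so it increases from the value $1$.

If $\alpha\ge2$, the term $\phi(\theta+\pi/\rho)$ vanishes and Eq.~(\ref{formula}) reads $\kappa_N(G)=N-1$. Both assertions then follow from Theorem 1 and the Chernoff bound $\oG_k(x)\le e^{-kI(x/k)}$.

Let $1<\alpha<2$, so that $\rho>2$. The function
\[
\Lambda(\theta)=\frac{\phi(\theta)+N^{-1}\phi(\theta+\pi/\rho)}{\cos\rho\theta},\qquad 0\le\theta<\frac{\pi}{2\rho},
\]
has a negative derivative at $0$ and tends to infinity at the right end. Its derivative is positive wherever $\theta+\pi/\rho\ge\pi/2$. So its minimum, which exceeds $1$, is attained at an interior point $\theta_0$ with $\theta_1=\theta_0+\pi/\rho<\pi/2$. The right side of Eq.~(\ref{formula}) is $\kappa_*=(N-1)/\Lambda(\theta_0)$.

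For a function $u$ with $\ln|u(z)|\le C(1+|z|^\rho)$, define the indicator
\[
H_u(\theta)=\limsup_{r\to\infty}\rho\,r^{-\rho}\ln|u(re^{i\theta})| .
\]
Besides Carlson's theorem we use two classical facts \cite{Le}. For entire $u\not\equiv0$ the indicator is continuous, and for each $\varepsilon>0$ the bound $\rho r^{-\rho}\ln|u(re^{i\theta})|\le H_u(\theta)+\varepsilon$ holds at large $r$ uniformly in $\theta$. Conversely, every continuous $2\pi$-periodic $H$ with $H''+\rho^2H\ge0$ in the sense of distributions is the indicator of such an entire function.

We first find the growth of $g$ in the right half-plane. The contribution of $x<0$ is bounded there. For $|\arg z|<\pi/(2\rho)$, scaling and analytic continuation give
\[
\int_0^\infty e^{zx-x^\alpha/\alpha}dx=z^{\rho-1}\int_0^\infty e^{z^\rho(y-y^\alpha/\alpha)}dy\sim\sqrt{\frac{2\pi}{\alpha-1}}\;z^{\rho/2-1}e^{z^\rho/\rho}.
\]
The last step is Laplace's method at $y=1$, which is uniform in closed subsectors \cite{Ol}. For $\pi/(2\rho)<\theta\le\pi/2$, rotate the path of integration to $\arg x=\pi/2-\theta<\pi/(2\alpha)$. This shows that $g$ is bounded on the ray $\arg z=\theta$. Thus
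\begin{equation}\label{Hg}
H_g(\theta)=\cos\rho\theta\quad\text{for }|\theta|\le\frac\pi{2\rho},\qquad H_g(\theta)\le0\quad\text{for }\frac\pi{2\rho}\le|\theta|\le\frac\pi2 .
\end{equation}

For the lower bound, suppose that $\kappa(F,G)<\kappa$ with $0<\kappa<\kappa_*$. The inequality $\kappa\phi(\theta)<N\cos\rho\theta$ holds at $\theta_0$, and by monotonicity on all of $[0,\theta_0]$. Equation~(\ref{three}) and the asymptotics of $g$ show that $(f/g)^N\to1$ uniformly in this sector. The far part of the sector is connected and $f/g>0$ on the real axis, so $f/g\to1$. Consequently $|f-g|\le C|f^N-g^N|\,|g|^{1-N}$ there, and
\[
H_{f-g}(\theta_0)\le\kappa\phi(\theta_0)-(N-1)\cos\rho\theta_0 .
\]
On the ray $\theta_1$ the function $g$ is bounded, so Eq.~(\ref{three}) gives $H_{f-g}(\theta_1)\le\kappa\phi(\theta_1)/N$. The sum of the two bounds is negative, since $\kappa<\kappa_*$. By Carlson's theorem $F=G$.

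For the upper bound we construct a perturbation with a prescribed indicator. For $j=0,1$, the sinusoid
\[
T_j(\theta)=\cos^{\rho-1}\theta_j\,\cos[\rho(\theta-\theta_j)+\theta_j]
\]
has the same value and slope as $\phi$ at $\theta_j$. Since $\phi''+\rho^2\phi=\rho(\rho-1)[\max(\cos\theta,0)]^{\rho-2}\ge0$,
\begin{equation}\label{tangent}
\phi(\theta)-T_j(\theta)=\frac1\rho\int_{\theta_j}^\theta\sin[\rho(\theta-\tau)]\,(\phi''+\rho^2\phi)(\tau)\,d\tau\ge0,\qquad|\theta-\theta_j|\le\frac\pi\rho .
\end{equation}
The conditions $\kappa_*\Lambda(\theta_0)=N-1$ and $\Lambda'(\theta_0)=0$ say that the two sides of
\begin{equation}\label{match}
\frac{\kappa_*}{N}\,T_1(\theta)=\kappa_*T_0(\theta)-(N-1)\cos\rho\theta
\end{equation}
have the same value and slope at $\theta_0$. Both are sinusoids of frequency $\rho$, so Eq.~(\ref{match}) is an identity.

Put $\theta_2=\theta_1+(\pi/2-\theta_1)/\rho$, which lies in $(\theta_1,\pi/2)$. Let $H$ be the even $2\pi$-periodic function equal to $\kappa_*T_1/N$ on $[0,\theta_2]$ and to zero on $[\theta_2,\pi]$. It is continuous, and its slope jumps upward at $\pm\theta_2$. The slope also jumps upward at $0$, because Eq.~(\ref{match}) gives $H'(0+)=\kappa_*\rho\cos^{\rho-1}\theta_0\sin[(\rho-1)\theta_0]>0$. Hence $H''+\rho^2H\ge0$.

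On $[0,\theta_2]$ the argument of the cosine in $T_1$ stays in $(-3\pi/2,\pi/2]$. So $T_1$ is positive there only within distance $\pi/\rho$ of $\theta_1$, and Eq.~(\ref{tangent}) gives $NH\le\kappa_*\phi$ everywhere. Together with Eqs.~(\ref{Hg})--(\ref{match}), this also gives $H+(N-1)H_g\le\kappa_*\phi$ for $|\theta|\le\pi/2$. Taking convex combinations,
\begin{equation}\label{comb}
jH+(N-j)H_g\le\kappa_*\phi,\qquad|\theta|\le\pi/2,\quad1\le j\le N .
\end{equation}

A small correction supplies decay along the imaginary axis. Let $H_0$ be the $\pi$-periodic function equal to $-\cos[\rho(\theta-\pi/2)]$ for $|\theta-\pi/2|\le\pi/\rho$ and to $1$ on the rest of $[0,\pi]$. It is even, $H_0''+\rho^2H_0\ge0$, and $H_0\le C_0|\cos\theta|^\rho-1/2$ for some $C_0$. For small $\varepsilon>0$ take an entire $u$ with indicator $H+\varepsilon H_0$. After replacing $u$ by $iu$ if necessary, the function $h(z)=z[u(z)+\overline{u(\bar z)}]$ is not identically zero. It is real on the real axis and vanishes at $0$, and $H_h\le H+\varepsilon H_0$.

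Put $\kappa=\kappa_*+NC_0\varepsilon$, with $\varepsilon$ so small that $\kappa<N$. The uniform indicator bound and Eq.~(\ref{comb}) give, for some $\varepsilon'>0$,
\[
|h(z)|\le C\exp\left(\frac{\kappa|s|^\rho}{N\rho}-\varepsilon'|z|^\rho\right),\qquad
|h(z)^jg(z)^{N-j}|\le C\exp\left(\frac{\kappa s^\rho}{\rho}-\varepsilon'|z|^\rho\right).
\]
The first bound holds for all $z$, and the second for $s\ge0$ and $1\le j\le N$. The real function $k(x)=(2\pi)^{-1}\int h(s+it)e^{-(s+it)x}dt$ does not depend on $s$. Optimizing in $s$ gives $|k(x)|\le C\exp[-(\kappa/N)^{1-\alpha}|x|^\alpha/\alpha]\le Cp(x)$. The transform of $k$ is $h$, so $k\not\equiv0$ and $\int k=0$. Hence $p+\delta k$ is a probability density for all small real $\delta$. The same inversion, applied to each term of $(g+\delta h)^N-g^N$, yields
\[
|(p+\delta k)^{*N}(x)-p^{*N}(x)|\le C\exp(-\kappa^{1-\alpha}x^\alpha/\alpha),\qquad x\ge0 .
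\]
Integration gives the same bound for $\Delta(x)$. Since $\kappa$ is arbitrarily close to $\kappa_*$, the theorem follows. $\square$

\medskip
{\it Proof of Theorem 4.} The perturbation is built from an outer function, as in the classical construction of laws that are not determined by their moments \cite{Ko}. Let $\langle\cdot\rangle$ denote the average over the variances, and put $q(x)=-\ln\langle e^{-x^2/(2V)}\rangle$ for $x\ge0$. This function is increasing, vanishes at $0$ and is concave in $x^2$. So $q(x)/x^2$ is nonincreasing, and in particular $q(x/2)\ge q(x)/4$. If $p$ is the density of $G$, then for $x>0$
\begin{equation}\label{q}
C^{-1}e^{-2q(x)}\le\oG(x)\le e^{-q(x)},\qquad p(x)\ge C^{-1}e^{-2q(x)} .
\end{equation}
The bounds on $\oG$ follow from $C^{-1}e^{-u^2}\le\oP(u)\le e^{-u^2/2}$, $u\ge0$, and Jensen's inequality. The bound on $p$ follows from
\[
e^{-2q(x)}\le\big\langle e^{-x^2/(4V)}\big\rangle^2\le\big\langle V^{1/2}\big\rangle\big\langle V^{-1/2}e^{-x^2/(2V)}\big\rangle,
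\]
where $\langle V^{1/2}\rangle$ is finite because $G$ has a finite first moment. By Eq.~(\ref{q}) and the hypotheses, $q(x)/x\to\infty$ and $\int_1^\infty q(x)x^{-3}dx<\infty$.

The last condition means that the function $-24q(\sqrt{|u|})$ of real $u$ has a finite Poisson integral in the upper half-plane. Write this integral as $\ln|B_0(w)|$, with $B_0$ analytic and free of zeros. The set $|u|\ge|w|$ has harmonic measure $1/2$ at $w$, so $|B_0(w)|\le e^{-12q(\sqrt{|w|})}$. The function $B(y)=e^{i\vartheta}B_0((y+1+i)^2)$ is then analytic on the closed first quadrant, and
\[
|B(y)|\le e^{-12q(|y|)} .
\]
Let $k=\re B$ on $(0,\infty)$ and $k=0$ elsewhere. Choose the phase $\vartheta$ so that $\int k=0$. By Eq.~(\ref{q}), $p+\delta k$ is the density of a law $F$ for small $\delta>0$.

If $k$ vanished on a half-line $[a,\infty)$, it would vanish on $(0,\infty)$ by analyticity. Reflection would then extend $B$ to the right half-plane with the same bound. Since $\int_1^\infty q(x)x^{-2}dx=\infty$, the theorem on the logarithmic integral would give $B\equiv0$, which is false. So $F$ and $G$ coincide on no such half-line.

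Expand $(p+\delta k)^{*N}-p^{*N}$ by the binomial formula. We have $|k|\le Cp$ and $(|k|*|k|)(x)\le Ce^{-12q(x/2)}\le Cp(x)$ for $x>0$. So each term with at least two factors $k$ is bounded by $Cp^{*(N-1)}$, and it contributes $O(\oG_{N-1}(x))$ to $\Delta(x)$. The linear term contributes $N\delta\langle\re S\rangle$, where
\[
S=\int_0^\infty B(y)\,\oP\!\left(\frac{x-y}{\sqrt U}\right)dy
\]
and $U$ is the sum of $N-1$ independent copies of $V$. We estimate $S$ for $x>0$ in two cases.

If $U\le x^2/(16q(x))$, split the integral at $y=x/2$. This gives
\[
|S|\le Ce^{-x^2/(8U)}+Ce^{-11q(x/2)}\le Ce^{-2q(x)} .
\]

If $U>x^2/(16q(x))$, replace the segment $[0,x]$ by the segment $[0,ix]$ followed by the quarter circle from $ix$ to $x$. Integration of the Gaussian density along a horizontal line shows that $|\oP(u+iv)|\le e^{v^2/2}\,\oP(u)$. For $0\le v\le x$ we have $v^2/(2U)\le8v^2q(x)/x^2\le8q(v)$. So the vertical segment contributes at most $\oP(x/\sqrt U)\int_0^\infty e^{-4q(v)}dv$. The arc contributes at most $2xe^{-4q(x)}$, and the ray $[x,\infty)$ at most $Ce^{-11q(x)}$.

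In both cases $|S|\le C\oP(x/\sqrt U)+Ce^{-2q(x)}$, with $C$ independent of $x$ and $U$. The average of $\oP(x/\sqrt U)$ is $\oG_{N-1}(x)$. Also $e^{-2q(x)}\le C\oG(x)\le C\oG_{N-1}(x)$, by Eq.~(\ref{q}) and because $U$ is at least as large as its first summand. Hence $\Delta(x)=O(\oG_{N-1}(x))$. $\square$

\begin{thebibliography}{99}
\bibitem{GK} B. V. Gnedenko and A. N. Kolmogorov, {\it Limit Distributions for Sums of Independent Random Variables} (Addison-Wesley, Cambridge, MA, 1954).
\bibitem{Tr} M. I. Tribelsky, {\it Tails of probability density for sums of random independent variables}, arXiv:math/0106037 (2001).
\bibitem{Ro} H.-J. Rossberg, Theory Probab. Appl. {\bf 19}, 795 (1975).
\bibitem{Ib} I. A. Ibragimov, Theory Probab. Appl. {\bf 22}, 384 (1978).
\bibitem{Ri} M. Riedel, Math. Nachr. {\bf 70}, 155 (1975).
\bibitem{Ti} A. N. Titov, Theory Probab. Appl. {\bf 26}, 599 (1982).
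\bibitem{Ul} A. M. Ulanovskii, Math. USSR-Sb. {\bf 60}, 427 (1988).
\bibitem{Os} I. V. Ostrovskii, in {\it Stability Problems for Stochastic Models}, Lecture Notes in Mathematics Vol. 1155 (Springer, Berlin, 1985), p. 256. This paper and the next two treat complex measures as well.
\bibitem{GOU} S. Gerg\"un, I. V. Ostrovskii, and A. Ulanovskii, Ark. Mat. {\bf 40}, 55 (2002).
\bibitem{Bl} N. Blank, Math. Scand. {\bf 104}, 182 (2009).
\bibitem{Lap} Let $p(x)=e^{-|x|}/2$, and let $\chi\not\equiv0$ be smooth and compactly supported with $\int\chi=0$. Put $u=(1-d^2/dx^2)^N\chi$ and $v=\sum_{j\ge1}\binom{1/N}{j}\delta^ju^{*j}$. For small $\delta$ we have $\int e^{|x|}|v|dx<1$ and $\int v=0$, so $p+p*v$ is a probability density. Its $N$th convolution power is $p^{*N}+\delta\chi$.
\bibitem{Ko} P. Koosis, {\it The Logarithmic Integral I} (Cambridge University Press, Cambridge, 1988).
\bibitem{Ha} G. H. Hardy, J. London Math. Soc. {\bf 8}, 227 (1933).
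\bibitem{Be} A. Beurling, Duke Math. J. {\bf 16}, 355 (1949).
\bibitem{Pl} M. Plotkin, IRE Trans. Inform. Theory {\bf 6}, 445 (1960).
\bibitem{nonid} Let $\varphi$ be the Gaussian density, and let $u$ be small, bounded and compactly supported with $\int u=0$. Independent terms with densities $\varphi+u$ and $\varphi-u$ have a sum with density $\varphi*\varphi-u*u$, which is exactly Gaussian outside a bounded interval.
\bibitem{Ol} F. W. J. Olver, {\it Asymptotics and Special Functions} (Academic Press, New York, 1974).
\bibitem{Le} B. Ya. Levin, {\it Distribution of Zeros of Entire Functions}, revised ed. (American Mathematical Society, Providence, RI, 1980).
\end{thebibliography}
\end{document}
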